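\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The 20-60-20 Rule in Reverse:\\ Normality from One Quantile Statistic of Weighted Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a normal population is split in a ratio close to 20-60-20 by any linear benchmark, the three groups have equal variances. We prove a converse. If a stationary, weakly mixing sequence with finite positive variance is balanced in this sense by one fixed ratio for all linear benchmarks, then it is Gaussian and the ratio is $19.8/60.4/19.8$, up to rounding. This follows from a general characterisation of the normal law. Take any non-degenerate analytic function of finitely many quantile conditional means and variances, or of finitely many quantiles and tail means. If this one number is the same for all normalised weighted sums of a standardised i.i.d.\ sequence with a finite moment of some order above two, then the sequence is normal. For the 20-60-20 statistic finite variance is enough. For a single quantile other than the median no moments are needed. We also show that two independent, symmetric, non-normal factors of finite variance always break the rule for some benchmark when an independent normal factor is present.

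\smallskip
{\noindent\small
{\bf Keywords:} 20-60-20 rule, characterisation of the normal law, P\'olya's theorem, quantile conditional variance, Value-at-Risk, Stokes phenomenon.\\[.4em]
{\bf MSC2020:} 62E10, 60E10, 60F05, 60G10, 62G10.}
\end{abstract}

\section*{Introduction}
The 20-60-20 rule is a piece of managerial folklore. When a population is ranked by some benchmark, it is said to pay to treat the worst 20\%, the middle 60\% and the best 20\% separately. Jaworski and Pitera \cite{JP} found an exact counterpart. If a multivariate normal population is cut at the quantiles of levels $q_*=0.198\ldots$ and $1-q_*$ of any linear benchmark, then the three conditional covariance matrices coincide. They suggested that a lack of this balance could measure the distance from normality.

The suggestion led to a normality test \cite{JelP}. The balance was later studied for elliptical laws \cite{JP2}, and the ratio was shown to be the only possible one for broad classes of dispersion measures \cite{BJP}. These results start from a normal or elliptical population. We ask the opposite question. Does the balance force the population to be normal? Could some other population be balanced, for all benchmarks at once, by 10/80/10 or 30/40/30?

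One benchmark is certainly not enough, since a normal density can be altered inside the middle group without changing its moments of order at most two. Even when all benchmarks are available, we learn very little about each of them. Risk management offers a second example of the same situation. The Value-at-Risk of a portfolio of independent positions is often computed as the square root of the sum of squares of the individual values. The formula is exact for centred normal positions, but it is typically used at one confidence level only. Could it be exact at that level for another law?

We show that in both situations one number per benchmark determines the law. Theorem~\ref{th:main} considers a standardised i.i.d.\ sequence with a finite moment of some order above two and an arbitrary non-degenerate \emph{quantile statistic}, in the sense of Section~\ref{S:stat}. If the statistic has the same value for all normalised weighted sums, then the sequence is normal. It even suffices that the statistic approaches its normal value faster than every power of the largest weight. In the two examples above the moment assumption can be weakened. As a result, the 20-60-20 rule characterises Gaussian sequences among stationary weakly mixing sequences with finite variance. Likewise, the square-root formula for all weights, at one level other than $1/2$, characterises centred normal laws among all laws of i.i.d.\ positions.

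The classical ancestor of these statements is the theorem of P\'olya \cite{Pol}: if $X_1,X_2$ are i.i.d.\ and $(X_1+X_2)/\sqrt2$ has the law of $X_1$, then this law is normal. Its extensions, from Linnik's theory \cite{KLR} to the recent paper \cite{BR}, also assume the equality of whole distributions. The closest result we know is due to Braverman \cite{Br1,Br2}, who proved that one absolute moment, of an order which is not an even integer, is enough when it is known for all weighted sums of three i.i.d.\ terms. Absolute moments are linear in the law and homogeneous, and their Fourier kernels have constant sign. Quantile statistics in general have none of these properties, and we need sums of arbitrary length. It matters that the weights may vary, since first absolute moments of unweighted sums do not characterise the normal law \cite{Abs}. A one-quantile characterisation of a different kind, for exponential families, is given in \cite{PKL}.

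The obvious approach would be to look at the first non-normal term in the central limit theorem. It fails, because a quantile statistic may be blind to that term. For the 20-60-20 statistic this happens for infinitely many exponents, the first of them between $16.2$ and $16.4$. We therefore use all powers of that term together. They form a divergent series, and we show that its Stokes phenomenon is incompatible with a non-degenerate analytic relation.

The paper is organised as follows. After short preliminaries, Section~\ref{S:stat} defines quantile statistics. Section~\ref{S:main} contains Theorem~\ref{th:main}, which is our main result, and its application to a single quantile. In Section~\ref{S:rule} we prove the converse of the 20-60-20 rule, give a version with only three factors, and derive a consistent normality test. Section~\ref{S:limits} shows what happens when the assumptions are dropped.

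\section{Preliminaries}
Throughout, $G$ is a standard normal variable, independent of all other variables, with distribution function $\Phi$ and density $\phi$. A variable is \emph{standardised} if it has mean $0$ and variance $1$. The letters $c$ and $C$ denote positive constants which may change from line to line.

Let $Q_Y$ be the left-continuous quantile function of $Y$. For square integrable $Y$ and $u\in(0,1)$ put
\[
p_0(u)=Q_Y(u),\qquad p_1(u)=\int_u^1Q_Y(v)\,dv,\qquad p_2(u)=\int_u^1Q_Y(v)^2\,dv .
\]
For $0\le a<b\le1$ we write $V_{[a,b]}(Y)$ for the variance of $Q_Y$ under the uniform law on $[a,b]$. If $Y$ is continuous, this is the conditional variance of $Y$ given that it lies between its quantiles of levels $a$ and $b$.

Suppose that $Y_n\to Y$ in distribution and $\bE Y_n^2\to\bE Y^2<\infty$. Then $Q_{Y_n}\to Q_Y$ at continuity points and in $L^2(0,1)$. The latter is convergence in the Wasserstein metric $W_2$. Hence $p_1$, $p_2$ and $V_{[a,b]}$ converge, and so does $p_0$ when $Q_Y$ is continuous.

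For $q\in(0,1/2)$ we measure the lack of balance by
\[
T_q(Y)=\tfrac12\big(V_{[0,q]}(Y)+V_{[1-q,1]}(Y)\big)-V_{[q,1-q]}(Y).
\]
It is shown in \cite{JP} that $T_q(G)=0$ if and only if $q=q_*=0.19808\ldots$, and that
\begin{equation}\label{eq:star}
x_*=\kappa\,\phi(x_*),\qquad\text{where}\quad x_*=\Phi^{-1}(1-q_*)=0.84846\ldots,\quad \kappa=\frac{1-2q_*}{q_*}=3.048\ldots
\end{equation}
We also use two classical facts. The function $q\mapsto V_{[0,q]}(G)$ is strictly increasing \cite{Sam}. If a sum of two independent variables is normal, then each of them is normal or constant (Cram\'er's theorem \cite{Cra}).

\section{Quantile statistics}\label{S:stat}

\begin{definition}\label{def:stat}
Let $r\in\{0,1\}$. A \emph{quantile statistic} of order $r$ is a functional of a standardised variable $Y$ of the form
\[
T(Y)=H\big(p_r(v_1),p_{r+1}(v_1),\ldots,p_r(v_m),p_{r+1}(v_m)\big),
\]
where $v_1,\ldots,v_m\in(0,1)$ are fixed, and the real function $H$ is analytic near the point which corresponds to $Y=G$.
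\end{definition}

Statistics of order $0$ are built from quantiles and tail means. Those of order $1$ are built from conditional means and variances of quantile groups.

If $Y$ is symmetric and standardised and $Q_Y$ is continuous, then
\[
p_0(1-u)=-p_0(u),\qquad p_1(1-u)=p_1(u),\qquad p_2(1-u)=1-p_2(u).
\]
Substituting these relations, we obtain for such $Y$ the \emph{reduced form}
\begin{equation}\label{eq:reduced}
T(Y)=\widetilde H\big(p_1(u_0);\ p_r(u_l),p_{r+1}(u_l),\ l=1,\ldots,L\big),
\end{equation}
where $L\ge0$ and $\frac12=u_0<u_1<\cdots<u_L<1$. We put $x_l=\Phi^{-1}(u_l)$, so that $x_0=0$.

\begin{definition}\label{def:nondeg}
The statistic $T$ is \emph{non-degenerate} if the gradient of $\widetilde H$ at the point corresponding to $G$ is not zero. It is \emph{tail-sensitive} if, at that point, $\widetilde H$ has a non-zero derivative in the direction
\begin{equation}\label{eq:direction}
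\dot p_0(u_l)=-x_l,\qquad \dot p_1(u_l)=-\phi(x_l),\qquad \dot p_2(u_l)=2\int_0^{x_l}y^2\phi(y)\,dy .
\end{equation}
\end{definition}

Non-degeneracy says that $T$ reacts, to first order, to some symmetric perturbation of the normal law. The direction \eqref{eq:direction} describes one particular perturbation, in which a small part of the variance is moved far into the tails.

A single quantile $p_0(u)$ with $u\ne\frac12$ is tail-sensitive, and so is the expected shortfall $p_1(u)/(1-u)$. The reduced form of $T_q$ is given by
\begin{equation}\label{eq:Tq}
q(1-2q)\,T_q=p_2(1-q)-\frac{1-2q}{q}\,p_1(1-q)^2-q .
\end{equation}
Both non-constant terms increase in the direction \eqref{eq:direction}, so $T_q$ is tail-sensitive for every $q$. The ratio of two different central interquantile ranges is non-degenerate, but it is not tail-sensitive.

\section{The one-number principle}\label{S:main}
Let $\Theta$ be the set of finitely supported real sequences $\theta$ with $\sum\theta_i^2=1$. Given $X_1,X_2,\ldots$, we write $S_\theta=\sum\theta_iX_i$ and $\|\theta\|_\infty=\max|\theta_i|$.

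\begin{theorem}\label{th:main}
Let $X_1,X_2,\ldots$ be i.i.d.\ and standardised, and let $T$ be a non-degenerate quantile statistic. Assume that $T$ is tail-sensitive, or that $\bE|X_1|^p<\infty$ for some $p>2$. Then the following are equivalent.
\begin{enumerate}
\item[(i)] $X_1$ is normal.
\item[(ii)] $T(S_\theta)$ has the same value for all $\theta\in\Theta$.
\item[(iii)] For every $N$ we have $T(S_\theta)-T(G)=O(\|\theta\|_\infty^N)$ as $\|\theta\|_\infty\to0$, $\theta\in\Theta$.
\end{enumerate}
\end{theorem}

No symmetry, density or regular tail behaviour is assumed. The proof rests on four lemmas. Lemma~\ref{lm:Lambda} represents $T$ as a holomorphic function of the characteristic function. Lemma~\ref{lm:power} extracts a pure power $\xi^k$ from any symmetric non-normal law. Lemma~\ref{lm:forms} shows that under (iii) the statistic is constant, as a formal power series in $\varepsilon$, along $\exp(\varepsilon|\xi|^k-\xi^2/2)$. Lemma~\ref{lm:stokes} shows that this is impossible for $k>2$.

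Fix $A>x_L$. Let $\cA$ be the Banach space of even bounded holomorphic functions on the disc $|x|<A$, with the supremum norm. We call an element \emph{real} if it is real on $(-A,A)$. Let $\cB$ be the space of complex functions $\rho$ on $(0,\infty)$ with finite norm $\int_0^\infty|\rho(\xi)|e^{A\xi-\xi^2/2}\xi^{-2}d\xi$. The formula
\[
K\rho(x)=-\frac1\pi\int_0^\infty\cos(x\xi)\,\rho(\xi)\,e^{-\xi^2/2}\,\frac{d\xi}{\xi^2}
\]
defines a bounded operator $K\colon\cB\to\cA$.

\begin{lemma}\label{lm:Lambda}
Let $T$ be a quantile statistic of order $r$. There is a bounded holomorphic function $\Lambda$ on a ball around $0$ in $\cA$, with $\Lambda(0)=0$, which has the following properties.
\begin{enumerate}
\item[(a)] Let $Y$ be symmetric and standardised, with a positive continuous density and characteristic function $e^{-\xi^2/2}(1+\rho(\xi))$. If $\rho$ is small in $\cB$, then $T(Y)-T(G)=\Lambda(K\rho)$.
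\item[(b)] For $D\in\cA$ put $W=D$ if $r=0$, and $W(x)=\int_0^xD$ if $r=1$. Then
\begin{equation}\label{eq:derivative}
\Lambda'(B)D=\sum_{l=0}^L\big[\alpha_l\,W'(\hat x_l)+\beta_l\,W(\hat x_l)\big].
\end{equation}
Here $\alpha_l,\beta_l,\hat x_l$ depend holomorphically on $B$ and are real for real $B$. We have $\hat x_l(0)=x_l$ and $\hat x_0\equiv0$. Moreover, $\alpha_0\equiv0$ if $r=0$, and $\beta_0\equiv0$ if $r=1$. If $T$ is non-degenerate, the numbers $\alpha_l(0),\beta_l(0)$ are not all zero.
\end{enumerate}
\end{lemma}

\begin{proof}
For $Y$ as in (a), let $U(x)=\frac12\bE|Y-x|$. Then $U'+\frac12$ is the distribution function of $Y$ and $U''$ is its density. If $x$ solves $U'(x)=u-\frac12$, integration by parts gives
\begin{equation}\label{eq:p}
\begin{gathered}
p_0(u)=x,\qquad p_1(u)=U(x)-(u-\tfrac12)x,\\
p_2(u)=\tfrac12-(u-\tfrac12)x^2+2xU(x)-2\int_0^xU .
\end{gathered}
\end{equation}
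Since $|y|=\frac2\pi\int_0^\infty(1-\cos y\xi)\xi^{-2}d\xi$, we have $U=U_0+K\rho$, where $U_0(x)=\phi(x)+x(\Phi(x)-\frac12)$.

Now let $U=U_0+B$ for an arbitrary small $B\in\cA$. As $U_0''(x_l)>0$, the equation $U'(x)=u_l-\frac12$ has a unique solution $\hat x_l(B)$ near $x_l$. This solution is holomorphic in $B$ and real for real $B$, and $\hat x_0=0$ because $U$ is even. Define $\Lambda(B)$ by inserting \eqref{eq:p} into \eqref{eq:reduced} and subtracting $T(G)$. This proves (a).

The expressions for $p_1$ and $p_2$ in \eqref{eq:p} are stationary in $x$ at $x=\hat x_l$. So the derivatives in the direction $D$ are
\begin{equation}\label{eq:dp}
\delta p_0=-\frac{D'(x)}{U''(x)},\qquad \delta p_1=D(x),\qquad \delta p_2=2xD(x)-2\int_0^xD,\qquad x=\hat x_l .
\end{equation}
The chain rule gives \eqref{eq:derivative}. Its $2L+1$ remaining coefficients are obtained from the gradient of $\widetilde H$ by an invertible linear map, which proves (b).
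\end{proof}

Averages of dilations produce a pure power even when the tails are irregular. The idea is familiar from the proof that Orlicz sequence spaces contain some $\ell_p$ \cite{LT}.

\begin{lemma}\label{lm:power}
Let $Y$ be symmetric, standardised and not normal, and put $\omega(\xi)=e^{\xi^2/2}\,\bE\cos(\xi Y)-1$. There are numbers $k\ge2$, $b>0$, $\gamma\ne0$ and a continuous function $R$, with $cs^b\le R(s)\le Cs^2$ on $(0,1]$, such that the functions $\rho_s(\xi)=\omega(s\xi)/R(s)$ have the following properties.
\begin{enumerate}
\item[(a)] $|\rho_s(\xi)|\le C\xi^2(1+\xi)^be^{s^2\xi^2/2}$ for $s\in(0,1]$ and $\xi>0$.
\item[(b)] There are $t_n\to0$ and probability measures $\nu_n$ on $[t_n^3,t_n]$ such that $\int\rho_s(\xi)\,\nu_n(ds)\to\gamma\xi^k$ for every $\xi>0$.
\end{enumerate}
If $\bE|Y|^p<\infty$ for some $p>2$, then $k>2$.
\end{lemma}

\begin{proof}
The normal law is determined by its moments. So there is a largest integer $a\ge1$ such that $\bE Y^{2i}=\bE G^{2i}$ for all $i\le a$. Let
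\[
\chi(y)=(-1)^{a+1}\Big(\cos y-\sum_{i=0}^a\frac{(-1)^iy^{2i}}{(2i)!}\Big),\qquad R(s)=\bE\chi(sY),\qquad R_G(s)=\bE\chi(sG).
\]
The function $\chi$ is the $2a$-fold integral of $1-\cos y$. It is therefore positive for $y\ne0$ and comparable to $\min(y^{2a},y^{2a+2})$. Hence
\begin{equation}\label{eq:doubling}
R(s\xi)\le C\max(\xi^{2a},\xi^{2a+2})\,R(s),\qquad s,\xi>0 .
\end{equation}
In particular $R(s)\ge c\min(s^{2a},s^{2a+2})$, so $R_G\le CR$, and the stated bounds on $R$ hold with $b=2a+2$. Since
\[
\omega(s)=(-1)^{a+1}e^{s^2/2}\big(R(s)-R_G(s)\big),
\]
part (a) follows from \eqref{eq:doubling}. By dominated convergence or Fatou's lemma, $b!\,s^{-b}R(s)\to\bE Y^{b}\in(0,\infty]$ as $s\to0$. Thus
\begin{equation}\label{eq:gamma}
\frac{\omega(s)}{R(s)}\longrightarrow\gamma:=(-1)^{a+1}\Big(1-\frac{\bE G^b}{\bE Y^b}\Big)\ne0 .
\end{equation}

Put $k=\liminf_{s\to0}\log R(s)/\log s$, which lies in $[2a,2a+2]$. If $a=1$ and $\bE|Y|^p<\infty$ with $2<p\le4$, then $R(s)\le Cs^p$ and $k\ge p$. This proves the last assertion.

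The function $h(y)=e^{ky}R(e^{-y})$ satisfies $\limsup_{y\to\infty}y^{-1}\log h(y)=0$. So we can choose $y_n\ge n^2$ with
\[
h(y_n)\ge e^{-y_n/n^2}\qquad\text{and}\qquad h(y)\le e^{y/n^2}\quad\text{for } y\ge y_n/4 .
\]
For $\tau\in\bR$ set
\[
Z_n(\tau)=\int_{y_n/2}^{3y_n/2}e^{-|y-y_n|/n}\,h(y-\tau)\,dy .
\]
By \eqref{eq:doubling}, $Z_n(0)\ge c\,h(y_n)\ge ce^{-y_n/n^2}$. Fix $\tau$ and shift the variable of integration by $\tau$. The weight changes by a factor between $e^{-|\tau|/n}$ and $e^{|\tau|/n}$. The change of the limits contributes $O(e^{-y_n/(2n)+2y_n/n^2})$, which is $o(Z_n(0))$. Hence $Z_n(\tau)/Z_n(0)\to1$.

Let $\nu_n$ be the law of $s=e^{-y}$, where $y$ has a density proportional to $e^{-|y-y_n|/n}h(y)$ on $[y_n/2,3y_n/2]$, and let $t_n=e^{-y_n/2}$. Then
\[
\int\frac{R(s\xi)}{R(s)}\,\nu_n(ds)=\xi^k\,\frac{Z_n(\log\xi)}{Z_n(0)}\longrightarrow\xi^k ,
\]
and (b) follows from \eqref{eq:gamma}.
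\end{proof}

We call the number $k$ constructed above the \emph{exponent} of $Y$. For functions with $|\rho_i(\xi)|\le C\xi^2e^{\xi^2/(4j)}$, $i=1,\ldots,j$, define
\begin{equation}\label{eq:M}
\begin{aligned}
M_j(\rho_1,\ldots,\rho_j)&=\frac{\partial^j}{\partial z_1\cdots\partial z_j}\Big|_{z=0}\Lambda\Big(K\Big(\prod_{i=1}^j(1+z_i\rho_i)-1\Big)\Big)\\
&=\sum_{\Pi}\Lambda^{(|\Pi|)}(0)\Big[K\prod_{i\in I}\rho_i:\ I\in\Pi\Big],
\end{aligned}
\end{equation}
where $\Pi$ runs over the partitions of $\{1,\ldots,j\}$. The form $M_j$ is multilinear. By dominated convergence, it is continuous under pointwise convergence of its arguments as long as $C$ stays fixed.

\begin{lemma}\label{lm:forms}
Let $Y_1,\ldots,Y_j$ be independent, symmetric, standardised and not normal, with exponents $k_1,\ldots,k_j$. For small $s\in[0,\infty)^j$ put
\[
Y(s)=\sum_is_iY_i+\Big(1-\sum_is_i^2\Big)^{1/2}G .
\]
Suppose that one of the following holds:
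\begin{enumerate}
\item[(a)] $T(Y(s))=T(G)$ for all small $s$;
\item[(b)] the $Y_i$ have the same law, and $T(Y(s))-T(G)=O(\|s\|_\infty^N)$ as $s\to0$, for every $N$.
\end{enumerate}
Then $M_j(\xi^{k_1},\ldots,\xi^{k_j})=0$.
\end{lemma}

\begin{proof}
Let $\omega_i,R_i,\rho^i_s,\nu^i_n$ be the objects given by Lemma~\ref{lm:power} for $Y_i$. For small positive $s_1,\ldots,s_j$, Lemma~\ref{lm:power}(a) gives $|\rho^i_{s_i}(\xi)|\le C\xi^2e^{\xi^2/(4j)}$. So the functions
\[
F_s(z)=\Lambda\Big(K\Big(\prod_i(1+z_i\rho^i_{s_i})-1\Big)\Big)
\]
are holomorphic and uniformly bounded on a fixed polydisc.

The characteristic function of $Y(s)$ is $e^{-\xi^2/2}\prod_i(1+\omega_i(s_i\xi))$. By Lemma~\ref{lm:Lambda}(a), the value of $F_s$ at a vertex of the box $\prod_i[0,R_i(s_i)]$ equals $T(Y(s'))-T(G)$, where $s'$ is $s$ with some coordinates replaced by $0$. The alternating sum of these $2^j$ values is the integral of $\partial_1\cdots\partial_jF_s$ over the box. By Cauchy's estimates it equals
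\[
\prod_iR_i(s_i)\cdot\Big(M_j(\rho^1_{s_1},\ldots,\rho^j_{s_j})+O(\|s\|_\infty^2)\Big).
\]
In case (a) the alternating sum is zero. In case (b), for $s\in[t_n^3,t_n]^j$, it is $O(t_n^N)$ for every $N$, while $\prod_iR_i(s_i)\ge ct_n^{3bj}$. In both cases $M_j(\rho^1_{s_1},\ldots,\rho^j_{s_j})$ tends to $0$ uniformly on the support of $\nu_n^1\otimes\cdots\otimes\nu_n^j$. We integrate against this measure, use multilinearity, and apply Lemma~\ref{lm:power}(b).
\end{proof}

The last lemma is the core of the argument. Stokes phenomena have been used before to exclude analytic relations between divergent series, for solutions of differential equations \cite{RSS}. The only tool we quote is Watson's uniqueness lemma \cite[Chapter~4]{Bal}. It concerns a sector at $0$, of opening greater than $\pi\sigma$, on the Riemann surface of the logarithm. A holomorphic function which is $O(\exp(-c|\varepsilon|^{-1/\sigma}))$ on such a sector vanishes identically.

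\begin{lemma}\label{lm:stokes}
If $T$ is non-degenerate and $k>2$, then $M_j(\xi^k,\ldots,\xi^k)\ne0$ for some $j\ge1$.
\end{lemma}

\begin{proof}
Suppose that all these numbers vanish. Put $\sigma=k/2-1>0$ and
\[
D^N_\varepsilon=\sum_{1\le j<N}\frac{\varepsilon^j}{j!}\,K(\xi^{jk}).
\]
By \eqref{eq:M} and Fa\`a di Bruno's formula, the $j$-th derivative of $\varepsilon\mapsto\Lambda(D_\varepsilon^N)$ at $0$ is $M_j(\xi^k,\ldots,\xi^k)$ for $1\le j<N$. So this function has a zero of order at least $N$.

\smallskip
\emph{Step 1. The formal identity becomes an exact one.}
Let $\varepsilon$ lie on the Riemann surface of the logarithm, with $|\arg\varepsilon-\pi|<\pi/2+k\pi/4$. The angles $\vartheta$ with
\[
|\vartheta|<\pi/4,\qquad \pi/2<\arg\varepsilon+k\vartheta<3\pi/2
\]
form a non-empty interval. For any of them set
\[
D_\varepsilon(x)=-\frac1\pi\int_0^{\infty e^{i\vartheta}}\cos(x\xi)\,\big(e^{\varepsilon\xi^k}-1\big)\,e^{-\xi^2/2}\,\frac{d\xi}{\xi^2}.
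\]
By Cauchy's theorem, $D_\varepsilon\in\cA$ does not depend on $\vartheta$, and it is holomorphic in $\varepsilon$. Since $k>2$, we can fix $\eta$ with $\max(\pi,\pi\sigma/2)<\eta<\pi/2+k\pi/4$. Finitely many angles $\vartheta$ serve the whole sector $\Sigma=\{|\arg\varepsilon-\pi|\le\eta\}$.

For $\Re w\le0$ we have $|e^w-\sum_{j<N}w^j/j!|\le|w|^N/N!$. Rotating the rays back in the polynomial terms, we obtain for $\varepsilon\in\Sigma$ and $N\ge1$
\begin{equation}\label{eq:gevrey}
\|D_\varepsilon-D_\varepsilon^N\|\le\frac{|\varepsilon|^N}{N!}\int_0^\infty e^{At-ct^2}t^{kN-2}\,dt\le(CN^\sigma|\varepsilon|)^N .
\end{equation}
In the same way $\|K(\xi^{jk})\|/j!\le(Cj^\sigma)^j$.

Let $\varepsilon_N=c_0N^{-\sigma}$, with $c_0$ small. For $|\varepsilon|\le\varepsilon_N$, the polynomial $D_\varepsilon^N$ stays in a fixed small ball on which $\Lambda$ is bounded and Lipschitz. The Schwarz lemma gives $|\Lambda(D_\varepsilon^N)|\le C(|\varepsilon|/\varepsilon_N)^N$. By \eqref{eq:gevrey}, the same bound holds for $\Lambda(D_\varepsilon)$ when $\varepsilon\in\Sigma$. Taking the largest $N$ with $\varepsilon_N\ge2|\varepsilon|$, we get $\Lambda(D_\varepsilon)=O(\exp(-c|\varepsilon|^{-1/\sigma}))$. Watson's lemma now shows that
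\[
\Lambda(D_\varepsilon)=0\qquad\text{for all small }\varepsilon\in\Sigma .
\]

\emph{Step 2. Two solutions lie over each $\varepsilon>0$.}
The rays $\arg\varepsilon=0$ and $\arg\varepsilon=2\pi$ are both interior to $\Sigma$. On the first we use some $\vartheta\in(\frac{\pi}{2k},\frac{3\pi}{2k})$ with $\vartheta<\frac\pi4$, and on the second we use $-\vartheta$. The two values of $D_\varepsilon$ therefore have the form $B_\varepsilon\pm i\Delta_\varepsilon$, with real $B_\varepsilon,\Delta_\varepsilon\in\cA$. As $\Lambda$ vanishes at both,
\begin{equation}\label{eq:linear}
\Lambda'(B_\varepsilon)\Delta_\varepsilon=O(\|\Delta_\varepsilon\|^2).
\end{equation}
Moreover, \eqref{eq:gevrey} with $N=1$ and Cauchy's estimates give
\begin{equation}\label{eq:slow}
\|B_\varepsilon\|=O(\varepsilon),\qquad \|dB_\varepsilon/d\varepsilon\|=O(1).
\end{equation}

\emph{Step 3. Their difference is tiny and oscillates rapidly.}
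Join the two rays into a contour $\Gamma$ running from $\infty e^{-i\vartheta}$ to $\infty e^{i\vartheta}$, and move it to the right of the origin. The term $-1$ in the integrand then contributes nothing, because $e^{-\xi^2/2}$ decays in $|\arg\xi|\le\vartheta$. Thus
\begin{equation}\label{eq:Delta}
\Delta_\varepsilon(x)=-\frac1{2\pi i}\int_\Gamma\cos(x\xi)\,e^{\varepsilon\xi^k-\xi^2/2}\,\frac{d\xi}{\xi^2}.
\end{equation}
Put $\lambda=(k\varepsilon)^{-1/(k-2)}$ and $\xi=\lambda z$. The exponent becomes $\lambda^2f(z)$, where $f(z)=z^k/k-z^2/2$. Note that $f(1)<0$, $f'(1)=0$ and $f''(1)=k-2>0$. Consider the curve
\[
\Gamma_0:\quad z=\Big(\frac{k\sin2\tau}{2\sin k\tau}\Big)^{1/(k-2)}e^{i\tau},\qquad|\tau|<\frac\pi k .
\]
It is smooth, avoids $0$, passes vertically through $1$, and leaves for infinity in the directions $\pm\pi/k$. Arc length from $1$ to $z$ is comparable to $|z-1|$. On $\Gamma_0$ the function $f$ is real, has no critical point except $1$, and behaves like $-|z|^k/k$ at infinity. Hence
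\[
f(z)\le f(1)-c|z-1|^2\qquad\text{on }\Gamma_0 .
\]
Both $\vartheta$ and $\pi/k$ lie in $(\frac\pi{2k},\frac{3\pi}{2k})$, so $\Gamma$ may be replaced by $\lambda\Gamma_0$.

For $d\in\{2,3\}$, rescaling arc length by $\lambda$ and using dominated convergence, we obtain
\[
\frac1i\int_{\lambda\Gamma_0}e^{ix\xi+\varepsilon\xi^k-\xi^2/2}\,\frac{d\xi}{\xi^d}=\lambda^{-d}e^{\lambda^2f(1)}e^{i\lambda x}\,g_{d,\lambda}(x).
\]
Here the entire functions $g_{d,\lambda}$ converge locally uniformly, as $\lambda\to\infty$, to
\[
g(x)=\int_\bR e^{-xt-(k-2)t^2/2}\,dt ,
\]
which is positive on $\bR$. For real $x$, the symmetry of $\Gamma_0$ gives $g_{d,\lambda}(-x)=\overline{g_{d,\lambda}(x)}$.

Let $W$ correspond to $\Delta_\varepsilon$ as in Lemma~\ref{lm:Lambda}(b). For $r=1$ this replaces $\cos(x\xi)$ in \eqref{eq:Delta} by $\sin(x\xi)/\xi$. In both cases, for real $x$,
\begin{equation}\label{eq:W}
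W(x)=-\mu_\lambda\Re\big[(-i)^re^{i\lambda x}g_{2+r,\lambda}(x)\big],\qquad \mu_\lambda=\frac{e^{\lambda^2f(1)}}{2\pi\lambda^{2+r}} .
\end{equation}
Also $\|\Delta_\varepsilon\|\le Ce^{A\lambda+\lambda^2f(1)}$, so that $\|\Delta_\varepsilon\|^2=o(\mu_\lambda)$.

\smallskip
\emph{Step 4. A non-degenerate statistic detects the oscillation.}
Evaluate $\alpha_l,\beta_l,\hat x_l$ at $B_\varepsilon$, and regard them as real functions of $\lambda$. Put
\[
\zeta_l(\lambda)=\beta_l+i\lambda\alpha_l,\qquad J(\lambda)=\max_l|\zeta_l(\lambda)| .
\]
Then $|\alpha_l|\le J/\lambda$. By non-degeneracy, $J(\lambda)\ge c$ for large $\lambda$. Inserting \eqref{eq:derivative} and \eqref{eq:W} into \eqref{eq:linear} gives
\begin{equation}\label{eq:trig}
\sum_{l=0}^Lg(x_l)\,\Re\big[(-i)^re^{i\lambda\hat x_l(\lambda)}\zeta_l(\lambda)\big]=o(J(\lambda)),\qquad\lambda\to\infty .
\end{equation}

Fix $t\in\bR$. Since $d\varepsilon/d\lambda=O(\varepsilon/\lambda)$, it follows from \eqref{eq:slow} that $\alpha_l,\beta_l,\hat x_l$ change by $O(\varepsilon/\lambda)$ between $\lambda$ and $\lambda+t$. Therefore
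\[
\zeta_l(\lambda+t)=\zeta_l(\lambda)+o(J(\lambda)),\qquad(\lambda+t)\,\hat x_l(\lambda+t)=\lambda\hat x_l(\lambda)+tx_l+o(1).
\]
Choose a sequence $\lambda\to\infty$ along which each $(-i)^re^{i\lambda\hat x_l}\zeta_l/J$ has a limit $w_l$. Then $\max_l|w_l|=1$. The number $w_0$ is real, by the properties of $\hat x_0,\alpha_0,\beta_0$ in Lemma~\ref{lm:Lambda}(b). Applying \eqref{eq:trig} at $\lambda+t$ and passing to the limit, we find
\[
\sum_{l=0}^Lg(x_l)\,\Re\big(w_le^{itx_l}\big)=0\qquad\text{for all }t\in\bR .
\]
Since $0=x_0<x_1<\cdots<x_L$, all $w_l$ must vanish. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Clearly (i) implies (ii). By the central limit theorem the common value in (ii) is $T(G)$, so (ii) implies (iii).

Assume (iii), and suppose that $X_1$ is not normal. The variables $Y_i=(X_{2i-1}-X_{2i})/\sqrt2$ are i.i.d., symmetric and standardised. By Cram\'er's theorem they are not normal. Let $k$ be their exponent.

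Fix $j$ and a small $s\ne0$ in $[0,\infty)^j$. Let $\theta\in\Theta$ consist of the $2j$ weights $\pm s_i/\sqrt2$, followed by $n$ equal weights. As $n\to\infty$ we have $S_\theta\to Y(s)$ in distribution, hence $T(S_\theta)\to T(Y(s))$, and eventually $\|\theta\|_\infty\le\|s\|_\infty$. So condition (b) of Lemma~\ref{lm:forms} holds, and $M_j(\xi^k,\ldots,\xi^k)=0$ for every $j$.

By Lemma~\ref{lm:stokes} we must have $k=2$. Lemma~\ref{lm:power} rules this out if $X_1$ has a finite moment of some order above two. Otherwise $T$ is tail-sensitive. We have $K(\xi^2)=-\phi$, and for $B=0$ and $D=-\phi$ the formulas \eqref{eq:dp} give exactly the direction \eqref{eq:direction}. Thus $M_1(\xi^2)\ne0$, which is again a contradiction.
\end{proof}

We can now answer the question about Value-at-Risk.

\begin{corollary}\label{cor:var}
Let $X_1,X_2,\ldots$ be arbitrary i.i.d.\ real variables, and let $u\in(0,1)$, $u\ne\frac12$. Suppose that for all $n$ and all real $a_1,\ldots,a_n$,
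\[
Q_{a_1X_1+\cdots+a_nX_n}(u)=\sqrt{a_1^2+\cdots+a_n^2}\;Q_{X_1}(u).
\]
Then $X_1$ is centred normal, or $X_1=0$ almost surely.
\end{corollary}

\begin{proof}
Let $Y_i$ be as in the last proof, with characteristic function $\psi$, and put $v=Q_{X_1}(u)$. The symmetric variable $S_n=(Y_1+\cdots+Y_n)/\sqrt n$ has $u$-quantile $v$. Hence $\bP[|S_n|\le|v|]\ge|2u-1|>0$.

If $\bE Y_1^2=\infty$, Fatou's lemma gives $n(1-\psi(\xi/\sqrt n))\to\infty$ for $\xi\ne0$. Then
\[
\bE e^{-S_n^2/2}=\int_\bR\psi(\xi/\sqrt n)^n\phi(\xi)\,d\xi\longrightarrow0,
\]
which contradicts the previous bound. So $Y_1$ has finite variance. If the variance is positive, we standardise $Y_1$ and apply Theorem~\ref{th:main} to the tail-sensitive statistic $p_0(u)$. Thus $Y_1$ is normal or zero, and $X_1$ is normal or constant. Comparing $a_1=1$ with $a_1=-1$ shows that $\bE X_1=0$.
\end{proof}

\section{The converse of the 20-60-20 rule}\label{S:rule}
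Let $(X_t)_{t\in\bZ}$ be a strictly stationary sequence. A \emph{benchmark} is a finite linear combination of its terms. The sequence is \emph{weakly mixing} if $\frac1n\sum_{t=1}^n|\operatorname{Cov}(F,\widetilde F_t)|\to0$ for all bounded measurable functions $F,\widetilde F$ of the sequence, where $\widetilde F_t$ is $\widetilde F$ shifted by $t$. This covers i.i.d.\ and strongly mixing sequences, as well as stationary ARMA and GARCH models driven by i.i.d.\ noise.

\begin{theorem}\label{th:converse}
Let $(X_t)$ be stationary and weakly mixing, with finite positive variance. The following are equivalent.
\begin{enumerate}
\item[(i)] The sequence is Gaussian.
\item[(ii)] There are $q_1,q_2>0$, with $q_1+q_2<1$, such that every benchmark $Y$ satisfies
\[
V_{[0,q_1]}(Y)=V_{[q_1,1-q_2]}(Y)=V_{[1-q_2,1]}(Y).
\]
\item[(iii)] There is $q\in(0,\frac12)$ such that $T_q(Y)=0$ for every benchmark $Y$.
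\end{enumerate}
In (ii) and (iii) necessarily $q_1=q_2=q=q_*$.
\end{theorem}

The balance in \cite{JP} is an equality of covariance matrices. Here we use only the variance of the benchmark itself, and the ratio is not prescribed.

\begin{proof}
By \cite{JP}, (i) implies (ii) and (iii) with the ratio $q_*$.

Let $\cL$ be the $W_2$-closure of the set of laws of benchmarks. It is closed under scaling, and the identities in (ii) or (iii) extend to it. We claim that it is closed under convolution. Let $Y$ and $Z$ be benchmarks. Apply weak mixing simultaneously to countably many bounded continuous functions of $Y$ and $Z$. This gives a sequence of times $t$ along which $(Y,Z_t)$ converges in distribution to a pair of independent variables. The variables $(Y+Z_t)^2$ are uniformly integrable, so the convolution of the two laws belongs to $\cL$. Convolution is $W_2$-continuous, and the claim follows.

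Take a non-constant benchmark $Y$. The identities are invariant under shifts and positive scaling, so they hold for all weighted sums of independent standardised copies of $Y$. By the central limit theorem they hold for $G$. In case (ii), strict monotonicity of $q\mapsto V_{[0,q]}(G)$ gives $q_1=q_2$, so (iii) holds with $q=q_1$. In case (iii), $T_q(G)=0$ gives $q=q_*$.

Since $T_q$ is tail-sensitive, Theorem~\ref{th:main} shows that $Y$ is normal. Every benchmark is therefore normal or constant, and the sequence is Gaussian.
\end{proof}

For the particular number $q_*$, the forms $M_1$ and $M_2$ already give a contradiction. This leads to a result in dimension three, in which the factors need not be identically distributed.

\begin{theorem}\label{th:three}
Let $Y_1,Y_2$ be independent, symmetric and standardised. If $T_{q_*}(G+s_1Y_1+s_2Y_2)=0$ for all sufficiently small $s_1,s_2\ge0$, then at least one of $Y_1,Y_2$ is normal.
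\end{theorem}

\begin{proof}
Suppose that neither is normal, and let $k\le k'$ be their exponents. Take $T=q_*(1-2q_*)T_{q_*}$. Lemma~\ref{lm:forms}(a) gives
\[
M_1(\xi^k)=M_1(\xi^{k'})=M_2(\xi^k,\xi^{k'})=0 .
\]
By \eqref{eq:Tq} and \eqref{eq:dp},
\[
\Lambda'(B)D=2(\hat x_1-\kappa p_1)D(\hat x_1)-2\int_0^{\hat x_1}D .
\]
The factor $\hat x_1-\kappa p_1$ vanishes at $B=0$ by \eqref{eq:star}. When we differentiate once more, the terms containing the variation of $\hat x_1$ cancel. Hence
\[
\Lambda'(0)D=-2\int_0^{x_*}D,\qquad\Lambda''(0)[D_1,D_2]=-2\kappa D_1(x_*)D_2(x_*).
\]
Put $y_k(x)=\int_0^\infty\sin(x\xi)\,\xi^{k-3}e^{-\xi^2/2}d\xi$, so that $K(\xi^k)=-y_k'/\pi$. The three equations become
\begin{equation}\label{eq:three}
y_k(x_*)=y_{k'}(x_*)=0,\qquad y_{k+k'}(x_*)=\frac\kappa\pi\,y_k'(x_*)\,y_{k'}'(x_*).
\end{equation}
We have $|y_k'(x)|\le m_k$, where $m_k=y_k'(0)=2^{(k-3)/2}\Gamma(\frac{k-1}2)$. Since $\kappa<\pi$,
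\begin{equation}\label{eq:upper}
|y_{k+k'}(x_*)|\le m_km_{k'} .
\end{equation}

Integration by parts gives $y_k''+xy_k'+(k-2)y_k=0$. So $w_k=e^{x^2/4}y_k/m_k$ solves
\[
w_k''+\big(k-\tfrac52-\tfrac14x^2\big)w_k=0,\qquad w_k(0)=0,\quad w_k'(0)=1 .
\]
Thus $y_k(x_*)=0$ exactly when $k-\frac52$ is a Dirichlet eigenvalue of $-d^2/dx^2+x^2/4$ on $(0,x_*)$. Put $a=\pi^2/x_*^2$, which lies in $(13.70,13.72)$. As $x_*^2/4<0.18$, the min-max principle places the $n$-th eigenvalue in $[an^2,an^2+0.18]$. Hence $k,k'>16.2$, and $\Omega=(k+k'-\frac52)^{1/2}$ satisfies
\[
\Omega>5.4,\qquad\Omega^2\in a\bZ+[2.5,\,2.86].
\]
Let $n$ be an integer nearest to $\Omega/\sqrt a$. Then $|\Omega^2-an^2|\ge2.5$ and $\Omega+n\sqrt a\le2.35\,\Omega$, so
\[
|\sin\Omega x_*|\ge\frac2\pi\,x_*\,|\Omega-n\sqrt a|\ge\frac{0.57}\Omega .
\]
The function $w=w_{k+k'}$ satisfies
\[
w(x)=\frac{\sin\Omega x}\Omega+\int_0^x\frac{\sin\Omega(x-t)}\Omega\,\frac{t^2}4\,w(t)\,dt .
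\]
Since $x_*^3/12<0.051$, this gives first $|w|\le1.02/\Omega$ on $[0,x_*]$, and then $|w(x_*)|\ge(0.57-0.06)/\Omega^2$. Consequently
\begin{equation}\label{eq:lower}
|y_{k+k'}(x_*)|\ge\frac{0.4\,m_{k+k'}}{k+k'} .
\end{equation}

Finally, let $s=(k-1)/2$ and $t=(k'-1)/2$, so that $7<s\le t$ and $k+k'\le4t+2$. The beta function $\mathrm B$ decreases in each variable, and so
\[
\frac{m_{k+k'}}{m_km_{k'}}=2^{3/2}\,\frac{\Gamma(s+t+\frac12)}{\Gamma(s)\Gamma(t)}\ge\frac{2^{3/2}}{\mathrm B(2,t)}=2^{3/2}\,t(t+1)>\frac{4t+2}{0.4}.
\]
Thus \eqref{eq:upper} and \eqref{eq:lower} are incompatible.
\end{proof}

\begin{remark}
Symmetry can be obtained by taking differences. If $X_1,\ldots,X_4$ are i.i.d.\ with finite positive variance, and $T_{q_*}$ vanishes on all linear combinations of $X_1,\ldots,X_4,G$, then $X_1$ is normal. This gives a second proof of the last step of Theorem~\ref{th:converse}, without Lemma~\ref{lm:stokes}. The eigenvalue computation also shows that $M_1(\xi^k)=0$ for infinitely many $k>2$, the first of them in $(16.2,16.4)$.
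\end{remark}

The test of \cite{JelP} is based on the sample version of $T_{q_*}$, whose population value vanishes for many non-normal laws. Filtering the sample removes this gap. Linear filters have been combined with other normality tests in \cite{NCG}.

Enumerate the non-zero finitely supported rational sequences as $\theta^1,\theta^2,\ldots$. Given a sample $X_1,\ldots,X_n$, form all available moving sums $\sum_m\theta^i_mX_{t+m}$. Let $\widehat T_{i,n}$ be $|T_{q_*}|$ of their standardised empirical law, or $0$ if that law is undefined. For i.i.d.\ normal data, the distribution of $\widehat T_{i,n}$ does not depend on the mean or the variance. Fix $\alpha\in(0,1)$, and let $c_{i,n}$ be the quantile of this distribution at the level $1-2^{-i}\alpha$.

\begin{corollary}
For i.i.d.\ data, the test which rejects normality when $\widehat T_{i,n}>c_{i,n}$ for some $i\le n$ has level at most $\alpha$ for every $n$. Its power tends to $1$ against every non-normal law with finite positive variance.
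\end{corollary}

\begin{proof}
The bound on the level is the union bound. By the ergodic theorem, the empirical law of each filtered sequence converges almost surely in $W_2$. For normal data this gives $\widehat T_{i,n}\to0$, so $c_{i,n}\to0$ for each $i$. For non-normal data, Theorem~\ref{th:main} and continuity in the weights provide an $i$ for which $\widehat T_{i,n}$ has a positive limit.
\end{proof}

\section{Dropping the assumptions}\label{S:limits}
We close with short examples which mark the limits of Theorem~\ref{th:main}.

Non-degeneracy cannot simply be omitted. The statistic $V_{[0,q]}-V_{[1-q,1]}$ vanishes for all weighted sums of independent symmetric variables. Nor can quantile statistics be replaced by ordinary moments. If $X_1$ is a discrete variable with the same first $m$ moments as $G$, then every $S_\theta$ also has these moments. So no statistic built from finitely many moments, such as skewness and kurtosis, has the property in Theorem~\ref{th:main}.

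Some independence is needed too. For $0<\delta<1/6$, let $Z$ have the density $\phi(x)(1+\delta(x^4-6x^2+3))$, whose characteristic function is $e^{-\xi^2/2}(1+\delta\xi^4)$. Let $G_t$ be i.i.d.\ standard normal variables, independent of $Z$. The sequence $X_t=Z+G_t$ is stationary and not Gaussian. Yet every standardised benchmark has a distribution function of the form $\Phi(x)-\delta'(x^3-3x)\phi(x)$. Its quantile of level $\Phi(\sqrt3)$ is therefore always $\sqrt3$.

Finally, no fixed number of summands works for all non-degenerate statistics. A normalised weighted sum of $n$ independent copies of $Z$ has the characteristic function $e^{-\xi^2/2}(1+\sum_{j=1}^ne_j\xi^{4j})$, with $0\le e_j\le\delta^j$. By \eqref{eq:dp}, the derivative of $p_1(u)$ with respect to $e_j$ at $e=0$ is $K(\xi^{4j})(\Phi^{-1}(u))$. These $n$ analytic functions of $u$ are linearly independent. So there are levels $u_1,\ldots,u_n>\frac12$ for which $e\mapsto(p_1(u_1),\ldots,p_1(u_n))$ has an analytic local inverse. For small $\delta$ and any further level $u>\frac12$, all these sums then satisfy a non-degenerate analytic relation
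\[
p_1(u)=h\big(p_1(u_1),\ldots,p_1(u_n)\big).
\]

For a given statistic the situation may be better, as Braverman's theorem and Theorem~\ref{th:three} show. We do not know whether, without a normal factor, some fixed number of i.i.d.\ summands is enough for the 20-60-20 statistic or for a single quantile.

\end{document}
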